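\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bL}{\bar{\mathcal{L}}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Exact Finite Critics for Chance-Constrained Linear Control Exist If and Only If the Noise Is Gaussian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the bias of actor--critic (AC) methods for linear systems with chance constraints. An indicator penalty makes the Q-function non-quadratic, and the existing analysis assumes that the critic approximates it uniformly. We ask when a temporal difference (TD) critic with finitely many fixed features nevertheless gives the actor the exact gradient of every linear chance constraint. For controllable systems with finite-variance noise, we prove that such a critic exists if and only if the noise is Gaussian. Under Gaussian noise, the quadratic TD(0) critic is exact although its approximation error is unbounded, and the natural AC method converges without an error floor. Under any other noise law, every finite set of features, with any trace parameter below one, is biased outside a nowhere dense set of gains. When the fourth moment of the noise is infinite, the least-squares quadratic critic still learns the control cost, but retains only the one-step effect of the input on the risk. A closed-form example shows that the estimated risk gradient can have the wrong sign even for light-tailed noise.
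\end{abstract}

\section{INTRODUCTION}\label{sec:intro}
A linear--quadratic regulator (LQR) optimises average performance, while many applications also limit how often a temperature, a load or a position may cross a threshold. A chance constraint expresses this limit directly. It also suits model-free learning, since a violation can be observed and penalised without knowing the plant or the noise law.

Naha and Dey \cite{naha} follow this route with a natural policy gradient (NPG)--based actor--critic (AC) method. Their implementation adds an indicator penalty to the quadratic cost and trains a critic with quadratic features by temporal difference (TD(0)) learning. They pose the problem for a general noise density, and analyse the actor for Gaussian noise through a surrogate variance penalty. The analysis assumes that the trained critic is uniformly close to the true Q-function.

The Q-function of an indicator, however, looks nothing like a quadratic, and it changes with the gain, the threshold and the risk function. This raises the question studied here: \emph{for which noise laws can a finite set of features give the actor the correct gradient of a violation probability?} The answer is that this property characterises the Gaussian law.

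\subsection{Related work}
\subsubsection{Policy Gradient Methods for LQR and Constrained LQR}
Global convergence of policy gradient methods for LQR was proved in \cite{fazel}, and AC versions were analysed in \cite{yang,zhou}. Variance-type constraints are treated in \cite{zhao}, and model-based linear design under chance constraints in \cite{schildbach}. In these learning results the value functions are quadratic. A closed-form study of a quadratic TD(0) critic in a partially observed Gaussian problem is given in \cite{gozel}. In our setting the state is measured, and the mismatch comes from the cost.

\subsubsection{Compatible Critics}
A critic gives an unbiased gradient if it is the orthogonal projection of the Q-function onto a space containing the policy scores \cite{sutton}. A bootstrapped critic generally does not compute this projection. Accordingly, the guarantees in \cite{konda} take the trace parameter equal or close to one. The analysis in \cite{wang} removes the approximation error by letting the lookahead grow with the number of iterations.

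\subsubsection{Scores of the Stationary Law}
The derivative of the logarithm of the stationary law was studied in \cite{morimura}. Wen \emph{et al.} \cite{wen} express the AC bias as the pairing of the derivative of the stationary law with the Bellman residual. The dual reading of a linear TD fixed point as a density-ratio estimate appears in \cite{uehara}. Our Lemmas~\ref{lem:score} and~\ref{lem:bias} adapt these ideas. Comte \emph{et al.} \cite{comte} dispense with the critic when the stationary laws form an exponential family with a known parameterisation. These works do not determine which plants admit an unbiased finite critic.

\subsubsection{Characterisations of the Gaussian Law}
Exponential families generated by shifting or scaling a single law are classified in \cite{ferguson}. Our family is generated by feedback, which changes all the coefficients of an infinite convolution. Our use of Hadamard's factorisation follows the idea of Cram\'er's decomposition theorem \cite{cramer}. The Gaussian identity behind Theorem~\ref{th:gauss}(b) is a case of Price's theorem \cite{price}.

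\subsection{Our Approach and Contributions}
Exactness on an open set of gains forces the stationary laws to lie in a finite-dimensional exponential family. We study this family through the complex zeros of its densities, their tails, and their behaviour near the stability boundary. Our contributions are as follows.\newline
1) Under Gaussian noise, the quadratic TD(0) critic gives the exact gradient of every cost of polynomial growth (Theorem~\ref{th:gauss}). For the indicator penalty, it equals the Q-function of a variance surrogate with an explicit multiplier. The uniform approximation assumption of \cite{naha} fails for this critic, and convergence holds without it and without a growing lookahead.\newline
2) Our main result is the converse (Theorem~\ref{th:main}). For every controllable plant and every non-Gaussian noise of finite variance, no finite critic is exact on any open set of gains. The features may be arbitrary measurable functions, and the noise need not have a density. To our knowledge, no such characterisation was previously known.\newline
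3) We identify the limit of the least-squares quadratic critic when the noise has an infinite fourth moment (Theorem~\ref{th:heavy}). If the input needs more than one step to reach the constrained output, the constraint disappears from the actor update.

\subsection{Organisation}
Section~\ref{sec:problem} formulates the problem, and Section~\ref{sec:ac} defines exact critics. Section~\ref{sec:results} states the results, Section~\ref{sec:example} works out an example, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\subsection{Notations}
Table~\ref{tab:not} collects the recurring symbols.
\begin{table}[h]
\caption{Notations}\label{tab:not}
\centering
\begin{tabular}{l|p{60mm}}
\hline\hline
Symbol & Description\\ \hline
$\E$, $L^2$ & Expectation and square-integrable variables under the stationary law of the current gain\\
$\E_N$ & Mean over $N$ sampled transitions\\
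$v'$, $v_t$ & A function $v(x,u)$ at the next step and at time $t$\\
$\partial_\Delta$ & Derivative in the gain along the matrix $\Delta$\\
$\langle X,Y\rangle$ & $\tr(X^TY)$\\
$\varphi_\Gamma$, $Q_g$ & Density of $\mathcal N(0,\Gamma)$ and standard normal tail\\
$\one\{\cdot\}$ & Indicator function\\
$C$ & A finite constant that may change between lines\\
\hline\hline
\end{tabular}
\end{table}

\section{PROBLEM FORMULATION}\label{sec:problem}
We consider the system and the Gaussian policy $\pi_K$ given by
\begin{equation}
x_{k+1}=Ax_k+Bu_k+w_k,\qquad u_k=-Kx_k+\sigma_k ,
\end{equation}
where $x_k\in\R^n$ and $u_k\in\R^m$. The sequences $w_k$ and $\sigma_k\sim\mathcal N(0,\Sigma_\sigma)$ are iid and mutually independent, and $\Sigma_\sigma\succ0$ is fixed. The following assumption holds throughout.

\begin{assumption}
The pair $(A,B)$ is controllable. The noise $w$ has zero mean and a finite covariance $\Sigma_w\succeq0$.
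\end{assumption}

Gaussian laws with singular covariance count as Gaussian. Put $A_K=A-BK$, and let $\cK$ be the set of gains for which $A_K$ is Schur stable. For $K\in\cK$, the stationary state is $x=\gamma+y$, where
\begin{equation}
\gamma=\sum_{t\ge0}A_K^tB\sigma_{-t-1},\qquad y=\sum_{t\ge0}A_K^tw_{-t-1}.
\label{eq:split}
\end{equation}
We write $\Sigma_K$ and $\Gamma_K$ for the covariances of $x$ and $\gamma$. Controllability gives $\Gamma_K\succ0$, so the state has the smooth positive density
\begin{equation}
p_K(x)=\E_y\big[\varphi_{\Gamma_K}(x-y)\big].
\label{eq:density}
\end{equation}
A stationary transition is denoted by $(x,u,x',u')$.

\subsection{Cost Structure}
Let $f=x^T{\bf Q}x+u^T{\bf R}u$ with ${\bf Q},{\bf R}\succ0$. A linear risk event with threshold $\epsilon>0$ has the indicator
\begin{equation}
h=\one\{q^Tx'+q_x^Tx+q_u^Tu\ge\epsilon\}.
\label{eq:h}
\end{equation}
The \emph{next-state constraints} analysed in \cite{naha} have $q\neq0$, $q_x=0$ and $q_u=0$. The aim is to minimise $J(K)=\E f$ subject to $\bar J_c(K)=\E h\le\delta$. For a multiplier $\bar\lambda\ge0$, the per-stage cost and the Lagrangian are
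\begin{equation}
c=f+\bar\lambda(h-\delta),\qquad \bL(K)=\E c .
\label{eq:cost}
\end{equation}
The reward of \cite{naha} is $-c$.

\section{AC METHOD AND EXACT CRITICS}\label{sec:ac}
A \emph{finite critic} consists of a measurable feature map $z:\R^{n+m}\to\R^d$ and a trace parameter $\beta\in[0,1)$. The choice $\beta=0$ is TD(0). Let $\cF$ be the span of the features and the constants, with functions identified if they agree almost everywhere. For $z\in L^2$ and any cost $c(x,u,x')\in L^2$, the average-cost TD fixed point \cite{tvr} is a function $\hat Q_c\in\cF$ such that
\begin{equation}
\E\Big[\sum_{t\ge0}\beta^t b_{-t}\,\big(c-\E c+\hat Q_c'-\hat Q_c\big)\Big]=0\quad\forall b\in\cF .
\label{eq:td}
\end{equation}
The mean gradient estimate of the actor is then
\begin{equation}
\hat G_c(K)=\E\big[\hat Q_c\,\nabla_K\log\pi_K\big],
\end{equation}
where $\nabla_K\log\pi_K=-\Sigma_\sigma^{-1}\sigma x^T$. Both objects are linear in $c$. Neither changes if $h$ is replaced by its conditional probability given $(x,u)$.

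\begin{definition}
The critic is \emph{exact at $K$} if $z\in L^2$ and $\hat G_h(K)=\nabla\bar J_c(K)$ for every risk event \eqref{eq:h}.
\end{definition}

Let $\cH$ be the space of quadratic forms in $(x,u)$, and let $\cF_2=\cH+\R$. The \emph{quadratic critic}, used in the simulations of \cite{naha}, has $\cF=\cF_2$ and $\beta=0$.

For the sampled version we assume, as \cite{naha} does, a buffer of $N$ iid stationary transitions. We use the rest point of batch TD(0) on this buffer, namely the least-squares solution \cite{lstd} $\hat Q_N\in\cH$ of
\begin{equation}
\E_N\big[b\,(c-\E_Nc+\hat Q_N'-\hat Q_N)\big]=0\quad\forall b\in\cH .
\label{eq:lstd}
\end{equation}
With $\hat G_N=\E_N[\hat Q_N\nabla_K\log\pi_K]$ and the empirical Fisher matrix $\hat F_N$ of the policy, the actor update is
\begin{equation}
K_{j+1}=K_j-\alpha\hat F_N^{-1}\hat G_N .
\label{eq:actor}
\end{equation}
A fresh buffer is drawn at each iteration.

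\section{ANALYTICAL RESULTS}\label{sec:results}
We first reduce exactness to a condition on the stationary densities. We then treat Gaussian, general non-Gaussian, and heavy-tailed noise in turn.

\subsection{Critic Bias Analysis}
Define the policy score, the state score and their sum by
\[
\psi_\Delta=\partial_\Delta\log\pi_K,\quad \chi_\Delta=\partial_\Delta\log p_K,\quad S_\Delta=\psi_\Delta+\chi_\Delta .
\]

\begin{lemma}[Stationary score]\label{lem:score}
The score $\chi_\Delta(x)$ exists, is continuous in $(K,x)$, and is a zero-mean element of $L^2$. For every bounded measurable $c(x,u,x')$ and every $v(x,u)\in L^2$,
\begin{equation}
\partial_\Delta\E c=\E[cS_\Delta],\qquad \E[v'S_\Delta]=\E[v\chi_\Delta].
\label{eq:score}
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:score}.\end{proof}

\begin{lemma}[Exactness criterion]\label{lem:bias}
Let $K\in\cK$ and $z\in L^2$. Then \eqref{eq:td} has a solution, unique up to a constant. There are zero-mean functions $\zeta_\Delta(x,u)\in L^2$, not depending on $c$, with
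\begin{equation}
\langle\hat G_c(K),\Delta\rangle=\E[c\,\zeta_\Delta].
\label{eq:dual}
\end{equation}
The critic is exact at $K$ if and only if $\zeta_\Delta=S_\Delta$ for all $\Delta$, and this holds if and only if
\begin{equation}
\psi_\Delta+(1-\beta)\chi_\Delta\in\cF\quad\text{for all }\Delta .
\label{eq:criterion}
\end{equation}
For the quadratic critic, $\zeta_\Delta=\psi_\Delta+\Pi_x\chi_\Delta$, where $\Pi_x$ is the orthogonal projection onto the span of $1$ and the $x_ix_j$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:bias}.\end{proof}

\begin{remark}
Condition \eqref{eq:criterion} does not involve the Q-function. It cannot hold for bounded features, since $\psi_\Delta$ is unbounded in $u$ for $\Delta\neq0$, while $\chi_\Delta$ does not depend on $u$.
\end{remark}

\subsection{Gaussian Noise}
For Gaussian noise and a next-state constraint, $\bar J_c(K)=g(s(K))$, where $s(K)=q^T\Sigma_Kq$ and $g(s)=Q_g(\epsilon/\sqrt s)$. The true Q-function of a cost $c$ is
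\[
Q_c(x,u)=\sum_{k\ge0}\big(\E[c_k\mid x_0=x,u_0=u]-\E c\big).
\]

\begin{theorem}[Exactness under Gaussian noise]\label{th:gauss}
Let $w$ be Gaussian and $K\in\cK$.

(a) If $z\in L^2$ and $\cF\supseteq\cF_2$, then $\hat G_c(K)=\nabla_K\E c$ for every measurable cost of polynomial growth. In particular, the quadratic critic is exact on all of $\cK$.

(b) For the quadratic critic and the cost \eqref{eq:cost} with a next-state constraint, $\hat Q_c$ equals, up to a constant, the true Q-function of
\begin{equation}
f+\lambda_K(q^Tx')^2,\qquad \lambda_K=\bar\lambda\,g'(s(K)).
\label{eq:surrogate}
\end{equation}

(c) In the setting of (b), if $\bar\lambda>0$, then $\sup_{x,u}|Q_c-\hat Q_c|=\infty$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:gauss}.\end{proof}

\begin{remark}
Part (b) connects the algorithm of \cite{naha} with the surrogate used in its analysis: the critic itself turns the indicator into a variance penalty, with a gain-dependent multiplier. Part (c) shows that the constant $M_Q$ in Assumption~2 of \cite{naha} is infinite for quadratic features.
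\end{remark}

Let $J^*(\delta)=\inf\{J(K):K\in\cK,\ \bar J_c(K)\le\delta\}$.

\begin{corollary}[No approximation floor]\label{cor:conv}
Let $w$ be Gaussian with $\Sigma_w\succ0$. Fix a next-state constraint, $\bar\lambda\ge0$ and $K_0\in\cK$. For every sufficiently small $\alpha>0$ there is a constant $C$ such that the following holds. If $T\ge1$, $\delta_c\in(0,1)$ and $N\ge CT\log^5(3T/\delta_c)$, then with probability at least $1-\delta_c$ the iterates $K_0,\dots,K_T$ of \eqref{eq:actor} are stabilising, and
\[
\frac1T\sum_{j<T}\Big(\|\nabla\bL(K_j)\|_F^2+J(K_j)-J^*\big(\bar J_c(K_j)\big)\Big)\le\frac CT .
\]
\end{corollary}
\begin{proof}See Appendix~\ref{app:conv}.\end{proof}

Thus, on average, the iterates approach the best linear controller for the risk level that they attain. The outer loop that tunes $\bar\lambda$ to a prescribed $\delta$ is not analysed here.

\subsection{Non-Gaussian Noise}
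One might expect richer features to restore exactness for other noise laws. To rule this out, we need to know how tails spread through the closed loop. Let $H(t)=e^{t^2}$ or $H(t)=t^4$. Call $b\ne0$ an \emph{$H$-heavy direction} of a random vector $\xi$ if
\[
\E\big[H(a\|\xi\|)\one\{\xi\in\mathcal C\}\big]=\infty
\]
for every $a>0$ and every open cone $\mathcal C$ containing $b$.

\begin{lemma}[Spreading of tails]\label{lem:tails}
Suppose that $\E H(a\|w\|)=\infty$ for all $a>0$. Then, for every $K\in\cK$ outside the zero set of a nonzero polynomial, no nonzero quadratic form vanishes on all the $H$-heavy directions of the stationary state.
\end{lemma}
\begin{proof}See Appendix~\ref{app:tails}.\end{proof}

\begin{theorem}[Only Gaussian noise admits an exact critic]\label{th:main}
Suppose that $w$ is not Gaussian. Then, for every finite critic, the set of gains at which it is exact is nowhere dense in $\cK$.
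\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\begin{remark}
The features may be polynomials, radial basis functions or the outputs of a frozen neural network. They may be designed with full knowledge of the plant and the noise. By \eqref{eq:criterion}, they may also vary with $K$ inside one finite-dimensional space, as the compatible features $\psi_\Delta$ do. The restriction $\beta<1$ is essential, since without bootstrapping the compatible features suffice \cite{sutton,konda}.
\end{remark}

Theorem~\ref{th:main} gives some biased event of the form \eqref{eq:h}, possibly one that involves the input. For the quadratic critic, almost every next-state constraint is biased.

\begin{corollary}\label{cor:generic}
Suppose that $w$ is not Gaussian and that $\E e^{a\|w\|}<\infty$ for some $a>0$. Use the quadratic critic and $h=\one\{q^Tx'\ge\epsilon\}$. For every $K\in\cK$ outside a nowhere dense set and for almost every $q$, the thresholds $\epsilon$ with $\hat G_h(K)=\nabla\bar J_c(K)$ form a discrete set.
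\end{corollary}
\begin{proof}See Appendix~\ref{app:generic}.\end{proof}

\subsection{Heavy-Tailed Noise}
If $\E\|w\|^4=\infty$, the quadratic features are not square integrable. The sampled critic \eqref{eq:lstd} can still be computed, and it still converges. Let $\cG\subset\cH$ be the span of the products $\sigma_ix_j$ and $\sigma_i\sigma_j$, where $\sigma=u+Kx$. These lie in $L^2$. Let $\Pi_\cG$ be the orthogonal projection onto $\cG$.

\begin{theorem}[The critic becomes myopic]\label{th:heavy}
Suppose that $\E\|w\|^4=\infty$, and use the cost \eqref{eq:cost}. For every $K\in\cK$ outside the zero set of a nonzero polynomial, almost surely \eqref{eq:lstd} has a unique solution for all large $N$, and
\begin{equation}
\hat Q_N\to Q_f+\bar\lambda\,\Pi_\cG(h-\kappa).
\label{eq:myopicQ}
\end{equation}
Here $\kappa$ is a constant, and $Q_f$ is the LQR Q-function without its constant term. If also $\E\|w\|^3<\infty$, then almost surely
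\begin{equation}
\hat G_N\to\nabla J(K)+\bar\lambda\,\E[h\,\nabla_K\log\pi_K].
\label{eq:myopicG}
\end{equation}
For a next-state constraint with $q^TB=0$, this limit is $\nabla J(K)$ for every $\bar\lambda$ and $\epsilon$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:heavy}.\end{proof}

\begin{remark}
Adding an arbitrarily small independent Student-$t_4$ term to one coordinate of a Gaussian noise meets both moment conditions. If $q^TB=0$, the large-sample actor direction is then that of the unconstrained LQR problem at almost every gain. Increasing the multiplier has no effect on it.
\end{remark}

\section{A WORKED EXAMPLE}\label{sec:example}
We now compute the bias of the quadratic critic in closed form. Consider the delay line
\[
x_1'=x_2,\qquad x_2'=x_3,\qquad x_3'=u+\omega ,
\]
where $\omega$ has zero mean and a finite fourth moment. Take $q=(1,1,0)^T$, so that $h=\one\{x_2+x_3\ge\epsilon\}$. We differentiate along $u=\theta x_3+\sigma$ at $\theta=0$. There the three states are iid, with the density $\varrho$ and the variance $V$ of $\sigma+\omega$.

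The stationary density is the marginal of $x_1$ times $\varrho(x_2-\theta x_1)\varrho(x_3-\theta x_2)$. The marginal has zero derivative at $\theta=0$, because the state has zero mean. Writing $\dot\varrho$ for the derivative of $\varrho$ and integrating by parts, we get
\[
\chi_\Delta=-x_1\frac{\dot\varrho(x_2)}{\varrho(x_2)}-x_2\frac{\dot\varrho(x_3)}{\varrho(x_3)},\quad
\Pi_x\chi_\Delta=\frac{x_1x_2+x_2x_3}{V}.
\]
Since $h$ involves neither $x_1$ nor the current $\sigma$, Lemmas~\ref{lem:score} and~\ref{lem:bias} give
\begin{align*}
\partial_\Delta\bar J_c&=\E[x_2\varrho(\epsilon-x_2)]=\tfrac{\epsilon}{2}(\varrho*\varrho)(\epsilon)>0,\\
\langle\hat G_h,\Delta\rangle&=\E[x_2x_3h]/V .
\end{align*}

Let $\omega$ be a centred gamma variable with shape $\nu$ and unit scale, and let $\Sigma_\sigma\to0$. In the limit, $V=\nu$, and $x_2+x_3+2\nu$ has the gamma density $\varrho_{2\nu}(t)\propto t^{2\nu-1}e^{-t}$. Given that this sum equals $t$, the mean of $x_2x_3/V$ is $t^2/(4\nu+2)-t+\nu$. With $r=\epsilon+2\nu$, differentiation verifies that
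\[
\int_r^\infty\!\Big(\frac{t^2}{4\nu+2}-t+\nu\Big)\varrho_{2\nu}(t)\,dt=\frac{r(r-2\nu-1)}{4\nu+2}\varrho_{2\nu}(r).
\]
Therefore
\begin{equation}
\lim_{\Sigma_\sigma\to0}\frac{\langle\hat G_h,\Delta\rangle}{\partial_\Delta\bar J_c}
=\frac{(\epsilon+2\nu)(\epsilon-1)}{(2\nu+1)\,\epsilon}.
\end{equation}
The ratio tends to one in the Gaussian limit $\nu\to\infty$ with $\epsilon\propto\sqrt\nu$, in agreement with Theorem~\ref{th:gauss}. It is negative whenever $0<\epsilon<1$, and equals $-5/6$ for exponential noise at $\epsilon=1/2$. For small exploration noise, the critic then reports that a change of gain lowers the risk when it actually raises it. Markov's inequality bounds the limiting violation probability by $2\nu/(\epsilon+2\nu)$, so this occurs at arbitrarily small risk levels.

\section{CONCLUSION}\label{sec:conclusion}
For a controllable linear system, a finite bootstrapped critic can supply exact gradients of all linear chance constraints on an open set of gains if and only if the noise is Gaussian. In that case quadratic features suffice, although they approximate the Q-function poorly. Otherwise the quadratic critic can reverse the sign of the risk gradient or lose it altogether. An AC method that needs no system matrices can therefore still depend strongly on the noise model. Critics whose hidden layers are trained along with the actor are outside our analysis. We also leave open how fast the bias can decrease with the number of features.

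\appendices
\section{Proof of Lemma~\ref{lem:score}}\label{app:score}
Fix a gain in $\cK$ and a norm in which its closed-loop matrix is a strict contraction. On a complex neighbourhood of this gain, $\|A_K^t\|\le C\rho^t$ for some $\rho\in(0,1)$. By Cauchy's estimate, $\partial_\Delta A_K^t$ obeys a bound of the same form on a smaller neighbourhood. Put
\begin{equation}
W=\sum_{t\ge0}\rho^t\|w_{-t-1}\|\in L^2 .
\label{eq:W}
\end{equation}
Then $\Gamma_K$ and, almost surely, $y$ are analytic in $K$, and $\|y\|+\|\partial_\Delta y\|\le CW$.

For real $K$ and $\gamma=x-y$, we have $\partial_\Delta\varphi_{\Gamma_K}(x-y)=\varphi_{\Gamma_K}(\gamma)\ell_\Delta$, where
\begin{align}
\ell_\Delta={}&\gamma^T\Gamma_K^{-1}\partial_\Delta y-\tfrac12\tr(\Gamma_K^{-1}\partial_\Delta\Gamma_K)\nonumber\\
&+\tfrac12\gamma^T\Gamma_K^{-1}(\partial_\Delta\Gamma_K)\Gamma_K^{-1}\gamma .
\label{eq:ell}
\end{align}
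This derivative is continuous in $(K,x)$ and bounded by $C(1+W)$. Dominated convergence in \eqref{eq:density} shows that $\chi_\Delta$ exists, is continuous, and equals $\E[\ell_\Delta\mid x]$. Since $\gamma$ is independent of $\partial_\Delta y$, the variable $\ell_\Delta$ is a zero-mean element of $L^2$. Hence so is $\chi_\Delta$.

For bounded $c$, the function $\bar c=\E[c\mid x,u]$ is bounded and does not depend on $K$. Given the past process noise, $(x,u)$ is a nondegenerate Gaussian vector. The derivative of the conditional mean of $\bar c$ is the conditional mean of $\bar c(\ell_\Delta+\psi_\Delta)$, which is bounded by $C(1+W)$. Averaging proves the first identity in \eqref{eq:score}.

For bounded $b$, stationarity gives $\E b(x')=\E b(x)$ at every gain. Differentiating gives $\E[b(x')S_\Delta]=\E[b(x)\chi_\Delta]$, because $\E[\psi_\Delta\mid x]=0$. This extends to $b\in L^2$ by density. Taking $b=\E[v\mid x]$ proves the second identity.

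\section{Proof of Lemma~\ref{lem:bias}}\label{app:bias}
The operator $\cP v=\E[v'\mid x,u]$ is a contraction on the square-integrable functions of $(x,u)$. Let $\mathcal R=(I-\beta\cP^*)^{-1}$, which preserves zero means. Let $\cF_0$ be the zero-mean part of $\cF$, and put
\[
a(b,v)=\E[(\mathcal Rb)(v-v')].
\]
Equation \eqref{eq:td} is trivial for constant $b$. By the Markov property, it is equivalent to
\begin{equation}
a(b,\hat Q_c)=\E[c\,\mathcal Rb]\quad\forall b\in\cF_0 .
\label{eq:primal}
\end{equation}
Stationarity gives
\[
a(v,v)=\frac{1-\beta}{2}\sum_{t\ge0}\beta^t\,\E(v_0-v_{t+1})^2 .
\]
The stationary process is a function of an iid sequence, so it is ergodic. Thus $a(v,v)=0$ only for constant $v$. The form $a$ is therefore nondegenerate on $\cF_0$, which proves existence and uniqueness.

For the same reason, there is a unique $b_\Delta\in\cF_0$ with
\begin{equation}
a(b_\Delta,v)=\E[\psi_\Delta v]\quad\forall v\in\cF_0 .
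\label{eq:adjoint}
\end{equation}
Set $\zeta_\Delta=\mathcal Rb_\Delta$. Equations \eqref{eq:primal} and \eqref{eq:adjoint} give \eqref{eq:dual}.

Lemma~\ref{lem:score} states that $\cP^*S_\Delta=\chi_\Delta$. Hence
\begin{align}
S_\Delta&=\mathcal R\big(\psi_\Delta+(1-\beta)\chi_\Delta\big),\nonumber\\
\E[S_\Delta(v-v')]&=\E[\psi_\Delta v]\quad\forall v\in L^2 .
\label{eq:Sadj}
\end{align}
Since $\mathcal R$ is injective and \eqref{eq:adjoint} has a unique solution, \eqref{eq:criterion} is equivalent to $\zeta_\Delta=S_\Delta$ for all $\Delta$. This equality implies exactness by \eqref{eq:score} and \eqref{eq:dual}.

Conversely, suppose that the critic is exact. Consider the finite signed measure with density $(S_\Delta-\zeta_\Delta)p_K\pi_K$. It has total mass zero. Taking $q=0$ in \eqref{eq:h} shows that it vanishes on every closed half-space not containing the origin. By complements and continuity, it vanishes on all half-spaces. Its one-dimensional projections, and hence its Fourier transform, are zero. Thus $\zeta_\Delta=S_\Delta$.

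For the quadratic critic, $\cP\cF_2\subseteq\cF_2$. By \eqref{eq:Sadj}, the orthogonal projection of $S_\Delta$ onto $\cF_2$ then solves \eqref{eq:adjoint}. The space $\cF_2$ is spanned by $1$, $x_ix_j$, $\sigma_ix_j$ and $\sigma_i\sigma_j-\E[\sigma_i\sigma_j]$. The last two families are orthogonal to all functions of $x$, and $\psi_\Delta\in\cF_2$. The projection is therefore $\psi_\Delta+\Pi_x\chi_\Delta$.

\section{Proof of Theorem~\ref{th:gauss}}\label{app:gauss}
(a) The pair $(x,u)$ is a centred nondegenerate Gaussian vector whose covariance is smooth in $K$. Hence $\psi_\Delta,\chi_\Delta\in\cF_2$, and $\partial_\Delta\E c=\E[cS_\Delta]$ for costs of polynomial growth. Lemma~\ref{lem:bias} gives the claim.

(b) Let $\xi=q^Tx'\sim\mathcal N(0,s)$ with $s=s(K)$. Differentiating its density in $s$ gives
\[
g'(s)=\frac{\E[h(\xi^2-s)]}{2s^2}=\frac{\operatorname{Cov}(h,\xi^2)}{\operatorname{Var}(\xi^2)} .
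\]
Thus $h-g'(s)\xi^2$ is a function of $\xi$ that is uncorrelated with $\xi^2$. By joint Gaussianity, $\E[b\mid\xi]$ is affine in $\xi^2$ for every $b\in\cF_2$. Hence $h-g'(s)\xi^2$ is uncorrelated with $\cF_2$, and the costs \eqref{eq:cost} and \eqref{eq:surrogate} give the same equation \eqref{eq:td}. The true Q-function of \eqref{eq:surrogate} lies in $\cF_2$ and satisfies the Bellman equation, so it is the solution.

(c) Put $\bar x=Ax+Bu$, which ranges over $\R^n$ by controllability. By (b),
\[
\hat Q_h=g'(s)\sum_{k\ge0}(q^TA_K^k\bar x)^2+\text{const},\qquad g'(s)>0 .
\]
Given $(x_0,u_0)=(x,u)$, the variable $q^Tx_{k+1}$ is Gaussian with mean $q^TA_K^k\bar x$. Its variance does not depend on $(x,u)$ and tends to $s$ geometrically. The Gaussian tail probability is Lipschitz in the mean and the variance when the variance is at least $s/2$. Summing over $k$ gives $|Q_h|\le C(1+\|\bar x\|)$. Since $\hat Q_h$ grows quadratically along $\bar x=tq$, and $\hat Q_f-Q_f$ is constant, the claim follows.

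\section{Proof of Corollary~\ref{cor:conv}}\label{app:conv}
The cost $J$ is coercive on $\cK$ \cite{hu}, and $\bL-J$ is bounded. Hence $\mathcal S=\{K:\bL(K)\le\bL(K_0)+1\}$ is compact. On $\mathcal S$, the Fisher matrix $F_K$ and the matrix of the form $a$ on $\cH$ are continuous and invertible.

The update direction is a rational function of finitely many sample means. It is Lipschitz on a uniform neighbourhood of their population values. At those values it equals $F_K^{-1}\nabla\bL(K)$, by Theorem~\ref{th:gauss}(a).

Each averaged variable is dominated by a quartic polynomial in Gaussian variables. Its $L^k$ norm is therefore at most $Ck^2$, uniformly on $\mathcal S$. For iid centred variables and $k\ge2$, the Marcinkiewicz--Zygmund inequality states that $\|\E_NY\|_{L^k}\le C\sqrt{k/N}\,\|Y\|_{L^k}$. Apply Markov's inequality with $k$ a fixed multiple of $\log(3T/\delta_c)$. Given $K_j\in\mathcal S$, with probability at least $1-\delta_c/T$, the error in the update direction is at most
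\[
\eta=CN^{-1/2}\log^{5/2}(3T/\delta_c).
\]

For small $\alpha$, the step stays in a fixed compact neighbourhood of $\mathcal S$ in $\cK$, where $\bL$ has a bounded Hessian. Taylor's formula and Young's inequality give
\[
\bL(K_{j+1})\le\bL(K_j)-c_1\|\nabla\bL(K_j)\|_F^2+c_2\eta^2
\]
with constants $c_1,c_2>0$. The condition on $N$ ensures that $c_2\eta^2\le1/T$. By induction and a union bound, all the iterates remain in $\mathcal S$ with probability at least $1-\delta_c$. Summing then gives $\sum_{j<T}\|\nabla\bL(K_j)\|_F^2\le C$.

Finally, fix $K\in\mathcal S$ and consider the LQR cost $L(\cdot)=J(\cdot)+\lambda_Ks(\cdot)$, with minimiser $K^*$. It satisfies $\nabla L(K)=\nabla\bL(K)$. Gradient dominance \cite{fazel} states that
\[
L(K)-L(K^*)\le\frac{\|\Sigma_{K^*}\|\,\|\nabla L(K)\|_F^2}{\sigma_{\min}(\Sigma_K)^2\sigma_{\min}({\bf R})}.
\]
The coefficient is bounded on $\mathcal S$, since $\|\Sigma_{K^*}\|\le L(K)/\sigma_{\min}({\bf Q})$. If $\bar J_c(\tilde K)\le\bar J_c(K)$, then $s(\tilde K)\le s(K)$, and so
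\[
J(K)-J(\tilde K)\le L(K)-L(\tilde K)\le C\|\nabla\bL(K)\|_F^2 .
\]
Taking the supremum over $\tilde K$ completes the proof.

\section{Proof of Lemma~\ref{lem:tails}}\label{app:tails}
The noise has a heavy unit vector $v$. Otherwise finitely many cones, each with a finite expectation for some $a$, would cover the unit sphere. This would give $\E H(a\|w\|)<\infty$ for small $a$.

\emph{Propagation.} We show that every nonzero $b=A_K^tv$ is heavy for $x$. By \eqref{eq:split}, $x=A_K^tw+\eta$, with $w$ and $\eta$ independent. Choose $R$ with $\mathbb P(\|\eta\|\le R)>0$. Given an open cone $\mathcal C\ni b$, choose $0<r\le\|b\|/2$ such that $\mathcal C$ contains the ball of radius $r$ about $b$. The open cone
\[
\mathcal C'=\{w\ne0:\ \|A_K^tw/\|w\|-b\|<r/2\}
\]
contains $v$. If $w\in\mathcal C'$, $\|w\|>2R/r$ and $\|\eta\|\le R$, then $x\in\mathcal C$ and $\|x\|\ge\|b\|\|w\|/2$. Independence and the heaviness of $v$ now show that $b$ is heavy.

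\emph{Generic gains.} Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A_K$. Consider two conditions:

(i) the vectors $v,A_Kv,\dots,A_K^{n-1}v$ are linearly independent;

(ii) the products $\lambda_i\lambda_j$, $i\le j$, are distinct.

Each says that a polynomial in $K$ does not vanish. For (ii), this is the discriminant of the characteristic polynomial of $M\mapsto A_K^TMA_K$ on symmetric matrices. Condition (ii) holds when the poles are placed at the reciprocals of distinct primes.

For (i) we use the construction of \cite{hautus}. Start with $v_1=v$, and choose $v_{i+1}=Av_i+Bu_i$ outside $V_i=\operatorname{span}(v_1,\dots,v_i)$. If no such choice exists, then $V_i$ contains the range of $B$ and is $A$-invariant. Controllability then forces $i=n$. Setting $Kv_i=-u_i$ for $i<n$ gives (i).

Both polynomials are therefore nonzero, and so is their product. Outside its zero set, the eigenvalues are distinct, and $v=\sum_ie_i$ for some complex eigenbasis $e_1,\dots,e_n$. If a symmetric $M$ satisfies $b^TMb=0$ for all heavy $b$, then
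\[
\sum_{i,j}(\lambda_i\lambda_j)^t\,e_i^TMe_j=0\quad\text{for all }t\ge0 .
\]
By (ii) and the Vandermonde determinant, every $e_i^TMe_j$ is zero. Thus $M=0$.

\section{Proof of Theorem~\ref{th:main}}\label{app:main}
In a finite-dimensional space of functions, coordinates can be recovered from finitely many point evaluations. In particular, such a space is closed under pointwise limits. Apply this to the continuous members of $\cF$. By Lemma~\ref{lem:score}, the set of gains satisfying \eqref{eq:criterion} is closed in $\cK$. By Lemma~\ref{lem:bias}, it contains every gain at which the critic is exact. We assume that it contains an open ball $U$ with centre $K_0$, and prove that $w$ is Gaussian.

Since $\beta<1$ and $\psi_\Delta\in\cF_2$, the scores $\chi_\Delta$ for $K\in U$ span a finite-dimensional space of continuous functions. Integration along segments shows that $\log p_K-\log p_{K_0}$ lies in this space. Hence there are $K_1,\dots,K_l\in U$ and continuous functions $\theta_i$ with
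\begin{equation}
\log p_K=\sum_{i=1}^l\theta_i(K)\log p_{K_i},\qquad K\in U .
\label{eq:expfam}
\end{equation}

\emph{Step 1: the logarithms of the density ratios are quadratic.}
By \eqref{eq:density}, $p_K$ extends to an entire function on $\mathbb C^n$, with
\[
|p_K(x+\mathrm iv)|\le C\exp\big(v^T\Gamma_K^{-1}v/2\big).
\]
Fix $a,b\in\R^n$ and put $P_K(t)=p_K(a+tb)$. This function is entire, has order at most two, and is positive on $\R$. From \eqref{eq:expfam},
\[
\frac{\dot P_K}{P_K}=\sum_{i}\theta_i(K)\frac{\dot P_{K_i}}{P_{K_i}}
\]
on $\R$, and hence as meromorphic functions.

Take residues at any $t_0\in\mathbb C$. The order of vanishing of $P_K$ at $t_0$ is a fixed linear combination of the $\theta_i(K)$. It is thus a continuous integer-valued function on $U$, so it is constant. All the $P_K$ therefore have the same zeros $t_j$, with the same multiplicities. Hadamard's theorem \cite[Ch.~5]{stein} represents each of them as
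\[
e^{r_K(t)}\prod_j\Big(1-\frac t{t_j}\Big)\exp\Big(\frac t{t_j}+\frac{t^2}{2t_j^2}\Big),
\]
where $r_K$ is a polynomial of degree at most two. The smooth function $\log(p_K/p_{K_0})$ is consequently quadratic on every real line, so its third derivatives vanish. We obtain
\begin{equation}
\log\frac{p_K(x)}{p_{K_0}(x)}=x^TM_Kx+m_K^Tx+\mu_K,\qquad K\in U,
\label{eq:tilt}
\end{equation}
with $M_K$ symmetric. The coefficients are continuously differentiable in $K$, by Lemma~\ref{lem:score}.

\emph{Step 2: the noise is sub-Gaussian.}
Take $H(t)=e^{t^2}$, and suppose that $\E H(a\|w\|)=\infty$ for all $a>0$. Let $K\in U$, and let $b$ be a heavy direction of $p_K$. For every $\tilde K\in U$, the ratio $p_{\tilde K}/p_K$ is integrable under $p_K$. This forces
\[
b^T(M_{\tilde K}-M_K)b\le0 .
\]
Indeed, otherwise \eqref{eq:tilt} would bound the ratio below by $C^{-1}e^{a^2\|x\|^2}$ on an open cone about $b$, for some $a>0$.

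The function $\tilde K\mapsto b^TM_{\tilde K}b$ is thus maximal at $K$, and so $b^T(\partial_\Delta M_K)b=0$. Lemma~\ref{lem:tails} gives $\partial_\Delta M_K=0$ on a dense subset of $U$. By continuity, $M_K=M_{K_0}=0$ on $U$.

The right-hand side of \eqref{eq:tilt} is now affine. Both densities have zero mean, so
\[
\int(p_K-p_{K_0})\log(p_K/p_{K_0})\,dx=0 .
\]
The integrand is nonnegative, and hence $p_K=p_{K_0}$. The covariance $\Sigma=\Sigma_{K_0}\succ0$ then satisfies
\[
\Sigma=A_K\Sigma A_K^T+B\Sigma_\sigma B^T+\Sigma_w\quad\text{for all }K\in U .
\]
Differentiating twice gives $B\Delta\Sigma\Delta^TB^T=0$ for all $\Delta$, which is impossible since $B\neq0$. Therefore $\E e^{a_0\|w\|^2}<\infty$ for some $a_0>0$.

\emph{Step 3: continuation to all stabilising gains.}
We show that $K\mapsto p_K(x)$ is real-analytic on $\cK$ for each real $x$. Fix $\bar K\in\cK$, and let $K$ range over the complex ball of radius $\eta$ about it. Define $y$ and $\Gamma_K$ by their series, using transposes without conjugation. For small $\eta$, Appendix~\ref{app:score} shows that both are holomorphic and that $\|\operatorname{Im}y\|\le C\eta W$. Also, $\operatorname{Re}\Gamma_K^{-1}$ is uniformly positive definite. Completing the square gives
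\[
\operatorname{Re}(\xi^T\Gamma_K^{-1}\xi)\ge-C\|\operatorname{Im}\xi\|^2,\qquad\xi\in\mathbb C^n .
\]
Hence $|\varphi_{\Gamma_K}(x-y)|\le Ce^{C\eta^2W^2}$, with $C$ independent of $\eta$. By \eqref{eq:W} and Jensen's inequality,
\[
\E e^{a_0(1-\rho)^2W^2}\le\E e^{a_0\|w\|^2}<\infty .
\]
For small $\eta$, the integrand in \eqref{eq:density} is therefore holomorphic and dominated by an integrable variable. This proves analyticity.

The set $\cK$ is connected, since it is the image under $(X,Y)\mapsto YX^{-1}$ of the convex set
\[
\begin{bmatrix}X&AX-BY\\(AX-BY)^T&X\end{bmatrix}\succ0 .
\]
For $a,b\in\R^n$, define the third difference
\[
D_{a,b}(K)=\sum_{i=0}^3(-1)^i\binom3i\log p_K(a+ib).
\]
It is real-analytic in $K$, and it is constant on $U$ by \eqref{eq:tilt}. It is therefore constant on $\cK$.

\emph{Step 4: the limit at the stability boundary.}
Choose $u_0$ with $Bu_0\ne0$. The construction for condition (i) in Appendix~\ref{app:tails} gives a gain $\tilde K$ for which $(A_{\tilde K},Bu_0)$ is controllable. In single-input pole placement, the gain depends continuously on the poles. Hence there are gains $K^{(j)}\to K^{(\infty)}$ whose closed-loop matrices $A_j$ have all their eigenvalues equal to $1-1/j$. We index the associated objects by $j$.

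Put $\Lambda_j=\sum_{t\ge0}A_j^t(A_j^t)^T$. We claim that its smallest eigenvalue tends to infinity. Otherwise, compactness and Fatou's lemma give a unit vector $\xi$ with $\sum_t\|(A_\infty^t)^T\xi\|^2<\infty$. This is impossible, because all the eigenvalues of $A_\infty$ equal one, so $(A_\infty^t)^T\xi$ is a nonzero polynomial in $t$.

Feedback preserves controllability, also at $K^{(\infty)}$. Thus there is $c_0>0$ with $\sum_{i<n}A_j^iB\Sigma_\sigma B^T(A_j^i)^T\succeq c_0I$ for all $j$. Multiplying by $A_j^t$ and its transpose and summing over $t$ gives $n\Gamma_j\succeq c_0\Lambda_j$. Consequently,
\[
\Gamma_j^{-1}\to0,\qquad \operatorname{Cov}(y_j)\preceq\|\Sigma_w\|\Lambda_j\preceq C\Gamma_j .
\]
Put $\tilde y_j=\Gamma_j^{-1/2}y_j$, so that $\E\|\tilde y_j\|^2\le C$. For fixed $x$,
\[
\frac{p_j(x)}{p_j(0)}=\frac{\E\exp(-\|\Gamma_j^{-1/2}x-\tilde y_j\|^2/2)}{\E\exp(-\|\tilde y_j\|^2/2)} .
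\]
The denominator is at least $e^{-C/2}$, by Jensen's inequality. The numerator differs from it by at most $\|\Gamma_j^{-1/2}x\|$, since $e^{-\|\cdot\|^2/2}$ is $1$-Lipschitz. The ratio tends to one, and so $D_{a,b}(K^{(j)})\to0$.

By Step 3, $D_{a,b}(K_0)=0$ for all $a$ and $b$. The smooth function $\log p_{K_0}$ is therefore a polynomial of degree at most two, and $p_{K_0}$ is Gaussian. Finally, stationarity at $K_0$ gives
\[
\E e^{\mathrm i\xi^Tw}=\frac{\E e^{\mathrm i\xi^Tx}}{\E e^{\mathrm i\xi^TA_{K_0}x}\ \E e^{\mathrm i\xi^TB\sigma}} .
\]
The right-hand side is the exponential of a quadratic form. Hence $w$ is Gaussian.

\section{Proof of Corollary~\ref{cor:generic}}\label{app:generic}
Exclude the gains at which the critic is exact and those with $\det A_K=0$. By Theorem~\ref{th:main} and pole placement, the excluded set is nowhere dense. At any other gain, Lemma~\ref{lem:bias} gives a direction $\Delta$ such that
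\[
r(x)=S_\Delta-\zeta_\Delta=\chi_\Delta-\Pi_x\chi_\Delta
\]
is nonzero. The bias along $\Delta$ is $\E[r(x)h]$. Put
\begin{align*}
\Phi(\xi)&=\E\big[r(x)e^{\mathrm i\xi^Tx'}\big]\\
&=\E\big[r(x)e^{\mathrm i\xi^TA_Kx}\big]\,e^{-\xi^TB\Sigma_\sigma B^T\xi/2}\,\E e^{\mathrm i\xi^Tw}.
\end{align*}
Both $w$ and $x$ have an exponential moment, $r\in L^2$, and $A_K$ is invertible. The three factors are therefore real-analytic and not identically zero. Hence $\Phi(q)\ne0$ for almost every $q$.

In the first factor, $\chi_\Delta$ may be replaced by $\ell_\Delta$ from \eqref{eq:ell}. Given the process noise, $\ell_\Delta-\Pi_x\chi_\Delta$ is a quadratic polynomial in $\gamma$ with integrable coefficients. Integrating over $\gamma$ and using $\Gamma_K=A_K\Gamma_KA_K^T+B\Sigma_\sigma B^T$ gives
\[
|\Phi(\xi)|\le C(1+\|\xi\|^2)e^{-\xi^T\Gamma_K\xi/2}.
\]
The signed measure $\E[r(x)\one\{q^Tx'\in\cdot\}]$ has the Fourier transform $t\mapsto\Phi(tq)$. If $\Phi(q)\neq0$, Fourier inversion shows that its density is entire and nonzero. The bias is then a nonconstant entire function of $\epsilon$, so its zeros are discrete.

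\section{Proof of Theorem~\ref{th:heavy}}\label{app:heavy}
We use the coordinates $(x,\sigma)$ and the basis $z=(z_1,z_2)$ of $\cH$, where $z_1$ lists the monomials $x_ix_j$ and $z_2$ spans $\cG$. Take $K$ as in Lemma~\ref{lem:tails}, with $H(t)=t^4$. A nonzero quadratic form in $x$ is then nonzero at some heavy direction, so it is not in $L^2$. Hence
\begin{equation}
\theta^Tz\in L^2\iff\theta_1=0 .
\label{eq:L2}
\end{equation}
All the limits below hold almost surely.

\emph{Step 1: empirical regression.}
Let $\Pi_NY=\theta_N^Tz$ be the least-squares fit of $Y$ on the buffer, so that $\theta_N=\E_N[zz^T]^{-1}\E_N[zY]$. For each integer $R\ge1$,
\[
\E_N[zz^T]\succeq\E_N[zz^T\one\{\|z\|\le R\}]\to Z_R\succ0,
\]
where $Z_R$ is the corresponding expectation. Thus $\E_N[zz^T]^{-1}$ is eventually bounded. In particular, $\Pi_NY\to0$ if $Y$ is integrable, centred and independent of $z$.

We next show that
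\begin{equation}
\Pi_NY\to\Pi_\cG Y\quad\text{for every }Y\in L^2 .
\label{eq:reg}
\end{equation}
Since $\E_N(\theta_N^Tz)^2\le\E_NY^2$, the sequence $\theta_N$ is bounded. Every limit point $\theta$ satisfies $\theta^TZ_R\theta\le\E Y^2$ for all $R$. By monotone convergence and \eqref{eq:L2}, $\theta_{N,1}\to0$. Moreover, $\E_N(\theta_{N,1}^Tz_1)^2$ is bounded, because $z_2\in L^2$. Splitting at $\|z\|=R$ and applying the Cauchy--Schwarz inequality gives
\begin{align*}
\|\E_N[z_2z_1^T]\theta_{N,1}\|\le{}&R^2\|\theta_{N,1}\|\\
&+C\big(\E_N[\|z_2\|^2\one\{\|z\|>R\}]\big)^{1/2}.
\end{align*}
Letting $N\to\infty$ and then $R\to\infty$ shows that the left-hand side tends to zero. The second block of the normal equations now gives $\theta_{N,2}\to\E[z_2z_2^T]^{-1}\E[z_2Y]$, which proves \eqref{eq:reg}.

\emph{Step 2: the limiting TD equation.}
For $v\in\cH$, put $\mathcal A_Nv=v-\Pi_Nv'$. Equation \eqref{eq:lstd} reads
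\begin{equation}
\mathcal A_N\hat Q_N=\Pi_N(c-\E_Nc).
\label{eq:AN}
\end{equation}
Define $(\cT v)(x,\sigma)=v(A_Kx+B\sigma,0)$ and $\tau(v)=\E v(w,\sigma')$. Then $\cT v\in\cH$, and
\[
v'=\cT v+\tau(v)+\eta_1+\eta_2 ,
\]
where $\eta_1$ is bilinear in $(x,\sigma)$ and $(w,\sigma')$, and $\eta_2=v(w,\sigma')-\tau(v)$. The variable $\eta_1$ lies in $L^2$ and is orthogonal to $\cG$. The variable $\eta_2$ is integrable, centred and independent of $z$. By Step 1,
\[
\mathcal A_Nv\to\mathcal Av:=v-\cT v-\tau(v)\Pi_\cG1 .
\]

The map $\mathcal A$ is invertible on $\cH$. To see this, suppose that $\mathcal Av=0$. Stationarity gives $\E[v-\cT v]=\tau(v)$, so $\tau(v)(1-\E\Pi_\cG1)=0$. Since $1\notin\cG$, we have $\E\Pi_\cG1=\E(\Pi_\cG1)^2<1$. Hence $\tau(v)=0$ and $v=\cT^tv$ for all $t$. Stability gives $\cT^tv\to0$, so $v=0$.

The right-hand side of \eqref{eq:AN} tends to
\[
f-J\,\Pi_\cG1+\bar\lambda\Pi_\cG(h-\E h).
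\]
The LQR Bellman equation gives $Q_f=f+\cT Q_f$ and $\tau(Q_f)=J$, so $\mathcal AQ_f=f-J\,\Pi_\cG1$. On $\cG$ we have $\cT=0$, and hence $\mathcal A$ maps $\cG$ bijectively onto itself. The solution of $\mathcal Av=\Pi_\cG(h-\E h)$ therefore lies in $\cG$. It equals $\Pi_\cG(h-\kappa)$ with $\kappa=\E h-\tau(v)$. This proves \eqref{eq:myopicQ}.

\emph{Step 3: the actor.}
If $\E\|w\|^3<\infty$, then $z\psi_\Delta$ is integrable. The strong law of large numbers gives
\[
\langle\hat G_N,\Delta\rangle\to\E[Q_f\psi_\Delta]+\bar\lambda\E[\psi_\Delta\Pi_\cG(h-\kappa)].
\]
The first term is $\langle2({\bf R}K-B^T{\bf P}_KA_K)\Sigma_K,\Delta\rangle$, where ${\bf P}_K$ is the LQR value matrix. This equals $\partial_\Delta J$ \cite{fazel}. Since $\psi_\Delta\in\cG$ has zero mean, the second term is $\bar\lambda\E[h\psi_\Delta]$. This proves \eqref{eq:myopicG}. For a next-state constraint with $q^TB=0$, the pair $(h,x)$ is independent of $\sigma$, and so $\E[h\psi_\Delta]=0$.

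\begin{thebibliography}{99}
\bibitem{naha} A. Naha and S. Dey, ``Model-free LQG control with chance constraints,'' arXiv:2605.31310, 2026.
\bibitem{fazel} M. Fazel, R. Ge, S. Kakade, and M. Mesbahi, ``Global convergence of policy gradient methods for the linear quadratic regulator,'' in \emph{Proc. ICML}, 2018.
\bibitem{yang} Z. Yang, Y. Chen, M. Hong, and Z. Wang, ``Provably global convergence of actor-critic: A case for linear quadratic regulator with ergodic cost,'' in \emph{Proc. NeurIPS}, 2019.
\bibitem{zhou} M. Zhou and J. Lu, ``Single timescale actor-critic method to solve the linear quadratic regulator with convergence guarantees,'' \emph{J. Mach. Learn. Res.}, vol. 24, 2023.
\bibitem{zhao} F. Zhao, K. You, and T. Ba\c{s}ar, ``Global convergence of policy gradient primal--dual methods for risk-constrained LQRs,'' \emph{IEEE Trans. Autom. Control}, vol. 68, 2023.
\bibitem{schildbach} G. Schildbach, P. Goulart, and M. Morari, ``Linear controller design for chance constrained systems,'' \emph{Automatica}, vol. 51, 2015.
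\bibitem{gozel} I. G\"ozel, ``Learning suffers more than the policy class under partial observability: A closed-form analysis,'' arXiv:2608.07228, 2026.
\bibitem{sutton} R. S. Sutton, D. McAllester, S. Singh, and Y. Mansour, ``Policy gradient methods for reinforcement learning with function approximation,'' in \emph{Proc. NIPS}, 1999.
\bibitem{konda} V. R. Konda and J. N. Tsitsiklis, ``On actor-critic algorithms,'' \emph{SIAM J. Control Optim.}, vol. 42, 2003.
\bibitem{wang} Y. Wang, Y. Wang, Y. Zhou, and S. Zou, ``Non-asymptotic analysis for single-loop (natural) actor-critic with compatible function approximation,'' in \emph{Proc. ICML}, 2024.
\bibitem{morimura} T. Morimura, E. Uchibe, J. Yoshimoto, J. Peters, and K. Doya, ``Derivatives of logarithmic stationary distributions for policy gradient reinforcement learning,'' \emph{Neural Comput.}, vol. 22, 2010.
\bibitem{wen} J. Wen, S. Kumar, R. Gummadi, and D. Schuurmans, ``Characterizing the gap between actor-critic and policy gradient,'' in \emph{Proc. ICML}, 2021.
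\bibitem{uehara} M. Uehara, J. Huang, and N. Jiang, ``Minimax weight and Q-function learning for off-policy evaluation,'' in \emph{Proc. ICML}, 2020.
\bibitem{comte} C. Comte, M. Jonckheere, J. Sanders, and A. Senen-Cerda, ``Score-aware policy-gradient and performance guarantees using local Lyapunov stability,'' \emph{J. Mach. Learn. Res.}, vol. 26, 2025.
\bibitem{ferguson} T. S. Ferguson, ``Location and scale parameters in exponential families of distributions,'' \emph{Ann. Math. Statist.}, vol. 33, 1962.
\bibitem{cramer} H. Cram\'er, ``\"Uber eine Eigenschaft der normalen Verteilungsfunktion,'' \emph{Math. Z.}, vol. 41, 1936.
\bibitem{price} R. Price, ``A useful theorem for nonlinear devices having Gaussian inputs,'' \emph{IRE Trans. Inf. Theory}, vol. 4, 1958.
\bibitem{tvr} J. N. Tsitsiklis and B. Van Roy, ``Average cost temporal-difference learning,'' \emph{Automatica}, vol. 35, 1999.
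\bibitem{lstd} S. J. Bradtke and A. G. Barto, ``Linear least-squares algorithms for temporal difference learning,'' \emph{Mach. Learn.}, vol. 22, 1996.
\bibitem{hu} B. Hu, K. Zhang, N. Li, M. Mesbahi, M. Fazel, and T. Ba\c{s}ar, ``Toward a theoretical foundation of policy optimization for learning control policies,'' \emph{Annu. Rev. Control Robot. Auton. Syst.}, vol. 6, 2023.
\bibitem{hautus} M. L. J. Hautus, ``A simple proof of Heymann's lemma,'' \emph{IEEE Trans. Autom. Control}, vol. 22, 1977.
\bibitem{stein} E. M. Stein and R. Shakarchi, \emph{Complex Analysis}. Princeton Univ. Press, 2003.
\end{thebibliography}

\end{document}
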